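# A Quadratic Law in the Packet Size for Distributed Newton Methods with Many Clients and Lossy Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed Newton methods for unreliable networks, such as RED-New (Wen, Liu, and Xu 2024), merge the packets that survive each transmission slot into one packet-sized digest. We determine the best linear convergence rate that this architecture permits when the clients are many. Suppose that $m$ clients lose packets independently, with known probabilities $p_i$ bounded away from 0 and 1. Each slot leaves only a digest of $b$ nats, and the digests are the only feedback. For $\ln m=o(b)$ and $b\ln b=o(m)$, the optimal long-run error after $T$ slots, on smooth strongly convex problems with Lipschitz Hessian in dimension $d$, is

$$\exp\Big(-(1+o(1))\frac{b^2}{4d\Lambda}\,T\Big).$$

Here $\Lambda=\sum_i\ln\frac1{1-p_i}$ if the digest may be any function of the surviving packets. If it must be their sum, then $\Lambda=\sum_i h(p_i)/(1-p_i)$, where $h$ is the binary entropy. The lower bound covers arbitrary coding and retransmission in this model, and holds for quadratics with identical Hessians. A Newton method attains both constants after a warm-up that aggregates one Hessian.

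## Introduction

Consider $m$ clients that cooperate to solve

$$\min_{\mathbf w\in\mathbb R^d} f(\mathbf w):=\frac1m\sum_{i=1}^m f_i(\mathbf w) \tag{1}$$

over an uplink that loses packets. RED-New cuts gradients and local Newton directions into 1500-byte packets. For each packet position, it keeps only the sum of the survivors divided by their number. Such a rule is attractive when $m$ is large, because a switch or the wireless medium can form the sum, and the server then handles one packet per slot.

Wen, Liu, and Xu state a contraction factor that does not deteriorate with $m$, and suggest forward error correction as a way to improve the method. Any improvement within this architecture faces two obstacles:

- **Every client matters.** At high precision, the minimizer depends on the fine digits of every local gradient.
- **The loss pattern occupies the digest.** The identities of the contributors compete with their data for the same $b$ nats.

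Elementary arguments leave a wide gap. The error cannot decay faster than $e^{-bT/d}$, while serving one client per slot gives only $e^{-\Theta(bT/(md))}$. This raises the question: *How fast can any method converge when each lossy slot is reduced to one packet?*

We answer it for independent losses at rates bounded away from 0 and 1, with no feedback other than the digests. Our contributions are as follows.

- For $\ln m=o(b)$, no protocol has a convergence exponent above $(1+o(1))b^2/(4d\Lambda)$ on almost any instance of a simple quadratic family (Theorem 1).
- If also $b\ln b=o(m)$, a Newton method attains this exponent on every smooth strongly convex problem with Lipschitz Hessian and known constants (Theorem 2). In this regime, doubling the packet size quadruples the optimal exponent.
- The two values of $\Lambda$ give the exact asymptotic price of adding all the survivors. At 5% loss, an aggregator that deliberately discards packets is about 4.07 times faster than the best protocol based on addition.

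Section 2 reviews earlier work. Section 3 gives the model and the algorithm, and Section 4 states the results. Section 5 evaluates the constants and Section 6 concludes. All proofs are in the Appendix.

## Related Work

### Distributed Optimization with Limited or Lossy Links

RED-New adapts GIANT (Wang et al. 2018) to packet loss. First-order methods under loss were studied by Yu et al. (2019), and coding and retransmission by Su et al. (2023). Methods that store the last update of every client (Gu et al. 2021) keep more than a digest and lie outside our model.

Arjevani and Shamir (2015) prove round lower bounds for reliable links. Lin, Kostina, and Hassibi (2022) study gradient methods over a reliable finite-rate link, where the barrier $e^{-b/d}$ per message appears. Arjevani (2017) and Arjevani et al. (2020) quantify the cost of not knowing which summand an oracle has returned. In our model, identities may be communicated, and the question is what they cost.

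### Summation over Unreliable Channels

Nazer and Gastpar (2007) show that a linear channel can compute sums at a rate independent of the number of users. Khisti, Hern, and Narayanan (2013) bound the summation rate for two users with erasures whose pattern the receiver knows. We know of no earlier converse for the present feedback model that decreases with $m$.

Several of our ingredients are familiar:

- In-network aggregation systems record contributors in bitmaps (Lao et al. 2021), and the entropy cost of identifying active users appears in many-access channels (Chen, Chen, and Guo 2017).
- An even split between channel identification and data occurs in noncoherent MIMO (Zheng and Tse 2002).
- Our modular quantization follows Davies et al. (2021).
- The passage from accuracy to conditional mutual information follows Ayaso, Shah, and Dahleh (2010).
- We use superadditivity of relative entropy as in Impagliazzo, Moore, and Russell (2014).
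- The choice of scale in Lemma 3 is borrowed from the proof of the asymmetric Balog–Szemerédi–Gowers theorem (Tao and Vu 2006, Section 2.6).

The main new ingredient is the sharp one-slot inequality in Lemma 1.

## Algorithm Description

### Problem Description

Logarithms are natural unless a base is shown. Put $q_i=1-p_i$ and $h(p)=-p\ln p-(1-p)\ln(1-p)$.

**Model of packet loss.** In each slot, every client may send one packet. The packet of client $i$ arrives ($\xi_i=1$) with probability $q_i$ and is otherwise lost ($\xi_i=0$). Losses are independent across clients and slots, and independent of the data. The rates are known and lie in $[p_0,1-p_0]$ for a fixed $p_0>0$.

**Model of aggregation.** Slot $t$ produces a digest $Y_t$ in a set of at most $e^b$ values. We consider two kinds of aggregator.

- A *general aggregator* applies any function to the surviving packets and their senders' identities. The function may depend on earlier digests.
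- An *adder* takes packets $X_i$ in a finite abelian group $G$ with $|G|\le e^b$, and outputs $\sum_i\xi_iX_i$.

The server and all clients receive every digest reliably. A packet may be any function of its sender's objective and the earlier digests. The estimate $\mathbf w_T$ may be any function of $Y_1,\dots,Y_T$. Randomization is allowed and computation is free.

Two restrictions matter. The aggregator retains nothing from a slot except its digest, and clients learn about losses only from the digests. In particular, acknowledgements count towards $b$.

Finite-precision RED-New uses a general aggregator. With fixed-point arithmetic, its sum and count form an adder. Our lower bound allows packets of any length at a general aggregator, while our algorithms use packets of at most $b$ nats.

Define the *weight* of client $i$ and the total weight by

$$\lambda_i=\begin{cases}\ln(1/q_i)&\text{for a general aggregator},\\ h(p_i)/q_i&\text{for an adder},\end{cases}\qquad \Lambda=\sum_{i=1}^m\lambda_i=\Theta(m). \tag{2}$$

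### Half-Header Newton Algorithm

A header of $\ell$ nats can identify a set of surviving clients of total weight about $\ell$. The other $b-\ell$ nats can carry their sum. A complete sum then takes about $\Lambda/\ell$ slots, which gives $\ell(b-\ell)/\Lambda$ nats per slot. The best choice is $\ell=b/2$.

**Exact summation.** Put $M=\lfloor e^{b/2}/b^2\rfloor$. The routine SUM computes $\sum_i z_i$ for inputs $z_i\in\mathbb Z_M$. Initially all clients are *pending*. In each successful slot, the digest identifies some pending clients and gives the sum of their inputs. The server adds this to a running total, and those clients cease to be pending. Every party can compute the following schedules from the digests.

*Main phase for a general aggregator.* Set

$$u=\tfrac12\ln(m/b),\qquad \gamma=p_0e^{-u},\qquad n_0=\Big\lfloor\frac{\ln M}{\ln(3e/\gamma)}\Big\rfloor,\qquad W=\lceil 2n_0/\gamma\rceil .$$

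Greedily form $W$ disjoint groups of pending clients, each of weight between $u$ and $u+\ln(1/p_0)$. Their members send $z_i$. The aggregator selects the first $n_0$ groups that arrived completely, or all such groups if there are fewer. It reports the selected groups and their total, and discards everything else. This is repeated while $W$ groups can be formed.

*Main phase for an adder.* Use $G=\mathbb Z_M\times\mathbb Z_{\lfloor b^3\rfloor}\times\mathbb Z_M$. Let $A$ be the longest initial segment of the pending clients with

$$\sum_{i\in A}h(p_i)\le\ln M-2b^{2/3}.$$

Client $i\in A$ sends $(t_i,c_i,z_i)$, and all others send zero. Here $c_i=\lfloor b\ln(p_i/q_i)\rfloor$, and the tags $t_i$ are fixed for each $A$ in the proof of Lemma 2. If exactly one subset of $A$ is consistent with the first two components of the digest, it is the set of survivors and the slot is accepted. Otherwise the slot is ignored. This is repeated while the pending clients satisfy $\sum_i h(p_i)\ge\ln M$.

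*Final phase for both.* The first $\lfloor\log_2M\rfloor$ pending clients, or all of them if there are fewer, send $z_i$ together with distinct tags $1,2,4,\dots$. The sum of the tags is a bitmap of the survivors. This is repeated until no client is pending.

**Averaging real vectors.** The routine $\mathrm{AVG}(\mathbf v_i;U,\delta)$ averages vectors $\mathbf v_i\in\mathbb R^{d'}$ whose mean is known to have sup-norm at most $U$, where $\delta\le U$. Put $R=\lceil4mU/\delta\rceil$ and $K=\lfloor M/m\rfloor$.

Each client rounds $\mathbf v_i/\delta$ to an integer vector and reduces it modulo $R$. It packs the coordinates into one integer in base $mR$, and rewrites that integer in base $K$. SUM is called once per digit, for a total of

$$\lceil d'\ln(mR)/\ln K\rceil\ \text{ calls}. \tag{3}$$

Digit sums are below $M$ and coordinate sums are below $mR$, so the server obtains the sum of the rounded vectors modulo $R$. Each coordinate of that sum has absolute value at most $mU/\delta+m/2<R/2$, so it is determined exactly. The server therefore obtains the mean with sup-norm error at most $\delta/2$.

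**Model update.** The constants $\mu,L,L_2,r_{\rm init}$ are those of Assumption 2 below.

> **Algorithm 1: Half-Header Newton**
>
> **Input:** $\beta\in(0,1)$. Set $\mathbf w=0$ and $r=r_{\rm init}$.
>
> 1. While $16L_2r>\beta\mu$:
>    - $\hat{\mathbf g}=\mathrm{AVG}(\nabla f_i(\mathbf w);\,Lr,\ \mu r/\sqrt d)$.
>    - $\mathbf w\leftarrow\mathbf w-\hat{\mathbf g}/L$ and $r\leftarrow(1-\frac{\mu}{2L})r$.
> 2. $\hat{\mathbf H}=\mathrm{AVG}(\nabla^2f_i(\mathbf w);\,L,\ \beta\mu/(4d))$.
> 3. Repeat:
>    - $\hat{\mathbf g}=\mathrm{AVG}(\nabla f_i(\mathbf w);\,Lr,\ \beta\mu r/(2\sqrt d))$.
>    - $\mathbf w\leftarrow\mathbf w-\hat{\mathbf H}^{-1}\hat{\mathbf g}$ and $r\leftarrow\beta r$.
>
> The estimate $\mathbf w_T$ is the latest iterate available after slot $T$.

## Convergence Analysis

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathrm H$ for Shannon entropy, and $\mathrm I$ for mutual information. The subscript $-i$ denotes all clients except $i$. Convergence is measured by the exponent

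$$\rho:=\liminf_{T\to\infty}\frac1T\ln\frac1{\|\mathbf w_T-\mathbf w^*\|}.$$

**Assumption 1.** *The network follows the model of Section 3, with $p_0$ fixed, $m\ge2$, $b\to\infty$ and $\ln m=o(b)$.*

Asymptotic notation refers to this limit. It is uniform in $d$, $T$, the loss rates and the protocol. Implied constants depend only on $p_0$.

**Assumption 2.** *Each $f_i$ is twice continuously differentiable. The average satisfies $\mu\mathbf I\preceq\nabla^2f\preceq L\mathbf I$ with $\mu>0$, its Hessian is $L_2$-Lipschitz, and $\|\mathbf w^*\|\le r_{\rm init}$. These four constants are known.*

**Lemma 1.** *Under Assumption 1, there is $\Gamma=(1+o(1))b^2/4$ with the following property. Let $x_1,\dots,x_m$ have any joint law, independent of the losses in a slot, and let the packet of client $i$ be a function of $x_i$. For either kind of aggregator, with its weights from (2), the digest satisfies*

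$$\sum_{i=1}^m\lambda_i\,\mathrm I(x_i;Y\mid x_{-i})\le\Gamma .$$

**Remark 1.** For a lossless adder with independent uniform inputs, each of the $m$ conditional informations equals $\ln|G|$. Lemma 1 shows that any fixed loss rate caps their total at $O(b^2)$.

**Lemma 2.** *Under Assumption 1 and $b\ln b=o(m)$, SUM never returns a wrong value. The durations of successive calls are i.i.d., with mean $\tau\le(2+o(1))\Lambda/b$.*

The lower bound uses the quadratics

$$f_i(\mathbf w)=\tfrac12\|\mathbf w-\mathbf a_i\|^2,\qquad \mathbf a_i\in[0,1]^d. \tag{4}$$

**Theorem 1.** *Under Assumption 1, put*

$$\bar\rho=\frac{\Gamma}{d\Lambda}=(1+o(1))\frac{b^2}{4d\Lambda}.$$

*Every protocol, run on (4), satisfies the following.*

*(a) For independent uniform $\mathbf a_i$ and every $T$,*

$$\mathbb E\|\mathbf w_T-\mathbf w^*\|^2\ge\frac{d}{2\pi e\,m^2}\,e^{-2\bar\rho T}.$$

*(b) For Lebesgue-almost every $(\mathbf a_1,\dots,\mathbf a_m)$, we have $\rho\le\bar\rho$ almost surely.*

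All Hessians in (4) equal the identity, so neither good conditioning nor Hessian similarity avoids the bound. An iteration that sends two vectors of 32-bit numbers in full packets occupies $64d\ln2/b$ slots. By Theorem 1, its long-run contraction factor is at least $2^{-(16+o(1))b/\Lambda}$. This tends to 1 as $m/b\to\infty$, whatever coding or scaling strategy is used.

**Remark 2.** RED-New itself does not converge on a generic instance of (4), even in exact arithmetic. Provided some packet arrives in each slot, every block of its new iterate is the mean of the corresponding blocks of the surviving $\mathbf a_i$, regardless of the old iterate. The contraction stated in Theorem 1 of Wen, Liu, and Xu (2024) therefore needs a further hypothesis on the local gradients.

The next theorem matches the lower bound on general objectives.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $b\ln b=o(m)$. For either kind of aggregator, there is a choice of $\beta$, depending only on the known parameters, for which Algorithm 1 satisfies almost surely*

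$$\rho\ge(1-o(1))\frac{b^2}{4d\Lambda}.$$

Theorem 2 concerns the long run, in which the single Hessian aggregation is amortized. On (4), the same law already appears at finite precision. If $n/\ln m\to\infty$ and $dn/b\to\infty$, then by (3) and Lemma 2, one call to AVG reaches error $e^{-n}$ per coordinate in at most $(1+o(1))\,4d\Lambda n/b^2$ expected slots. This agrees with Theorem 1(a).

## Numerical Comparison

Without losses, no header is needed and the exponent is $(1-o(1))b/d$. To leading order, packet loss therefore slows convergence by the factor $4\Lambda/b$. Table 1 evaluates this factor.

| Loss rate | Slowdown, general aggregator | Slowdown, adder | Ratio |
|---|---|---|---|
| 5% | 24.7 | 100.5 | 4.07 |
| 20% | 107.3 | 300.8 | 2.80 |
| 40% | 245.7 | 539.4 | 2.20 |

*Table 1: Leading terms for 1500-byte digests and $10^6$ clients with equal loss rates. These are not measurements. The $o(1)$ terms in our proofs decay slowly and need not be negligible at this size.*

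The ratio equals $h(p)/\big((1-p)\ln\frac1{1-p}\big)$, which grows like $\ln(1/p)$ for small $p$. An adder pays for the whole loss pattern of the clients that transmit. A selective aggregator pays only for naming some of the survivors.

## Conclusions

Suppose that losses are independent with rates bounded away from 0 and 1, that each slot leaves only a $b$-nat digest, and that $\ln m\ll b\ll m/\ln b$. Then the optimal convergence exponent is $(1+o(1))b^2/(4d\Lambda)$, with explicit $\Lambda$ for general aggregators and for adders. Our adder scheme decodes its header by exhaustive search. An efficient decoder with the same constant, and the exact rate when $m$ is comparable to $b$, remain open.

## Appendix

### A. Two Entropy Lemmas

The adder bound requires that if subtracting $X$ from $N$ hides $X$, then adding it nearly hides it too. We use one cited result, the sum–difference inequality (Tao 2010): independent random elements $V,V'$ of a finite abelian group satisfy

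$$\mathrm H(V+V')\le3\mathrm H(V-V')-\mathrm H(V)-\mathrm H(V'). \tag{5}$$

**Lemma 3.** *Let $N,X$ be possibly dependent random elements of an abelian group of order at most $e^b$. If $\mathrm I(X;N)\le k$ and $\mathrm I(X;N-X)\le k$, then for every integer $J\ge1$,*

$$\mathrm H(N+X)-\mathrm H(N)\le4b/J+10\cdot2^Jk .$$

*Proof.* Let $(S_t)_{t\in\mathbb Z}$ be the Markov chain in which, for every even $t$, both $(S_t,S_{t+1})$ and $(S_t,S_{t-1})$ have the law of $(N,N-X)$. Its law is invariant under even shifts and under $t\mapsto-t$.

Each increment has mutual information at most $k$ with the state from which it starts. The chain rule and the Markov property give

$$\mathrm I(S_{t+j}-S_t;\,S_t)\le jk. \tag{6}$$

For even $j\ge2$, put $e_j=\mathrm H(S_j\mid S_0)\in[0,b]$. By telescoping, some $j\in\{2,4,8,\dots,2^J\}$ has $e_{2j}-e_j\le b/J$. Fix this $j$.

Identify $N$ with $S_0$, and draw $X$ given $N$ independently of the rest of the chain. Put $V=S_j-S_0$ and $V'=S_{-j}-S_0$. Given $N$, these are i.i.d. and independent of $X$, with $\mathrm H(V\mid N)=e_j$. We bound three entropies.

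First, $\mathrm H(N+V)=\mathrm H(S_j)=\mathrm H(N)$.

Second, $X+V'=S_{-j}-(N-X)$ has the law of $S_j-S_{-1}$. By (6) and the Markov property,

$$\mathrm H(X+V')\le\mathrm H(S_j\mid S_{-1})+(j+1)k\le e_{2j}+(j+1)k .$$

Third, $V-V'=S_j-S_{-j}$ has entropy at most $e_{2j}+2jk$. Conditional independence gives $\mathrm I(V,V';N)\le \mathrm I(V;N)+\mathrm I(V';N)\le2jk$. Applying (5) conditionally on $N$,

$$\mathrm H(V+V')\le\mathrm H(V+V'\mid N)+2jk\le3e_{2j}-2e_j+8jk .$$

Let $Z=(N+V,\ X+V',\ V+V')$. The variable $N+X$ is a function of $Z$ and also of $(N,X)$, and $\mathrm H(Z\mid N,X)=2e_j$. Hence

$$\mathrm H(N+X)\le\mathrm I(Z;N,X)=\mathrm H(Z)-2e_j\le\mathrm H(N)+4(e_{2j}-e_j)+(9j+1)k. \qquad\square$$

**Lemma 4.** *Let $N\sim\nu$ and $X\sim\omega$ be independent in such a group. If $k>0$ and $s>4b/J+21\cdot2^Jk$, then the event*

$$\nu(N-X)\ge e^{-k}\nu(N)\quad\text{and}\quad(\nu*\omega)(N+X)\le e^{-s}\nu(N)$$

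*has probability less than $e^{-k}$.*

*Proof.* Suppose otherwise, and let $(N',X')$ have the law conditioned on the event. Its density with respect to $\nu\times\omega$ is at most $e^k$. Writing $\Delta=\mathrm{KL}(\mathrm{law}(N')\,\|\,\nu)$, we get

$$\mathrm I(N';X')+\Delta\le k,\qquad \mathbb E\ln\frac1{\nu(N')}=\mathrm H(N')+\Delta .$$

The first condition of the event gives

$$\mathrm H(N'-X')\le\mathbb E\ln\frac1{\nu(N'-X')}\le\mathrm H(N')+\Delta+k.$$

Thus $\mathrm I(X';N'-X')=\mathrm H(N'-X')-\mathrm H(N'\mid X')\le2k$.

The law of $N'+X'$ is pointwise at most $e^k(\nu*\omega)$. The second condition therefore gives $\mathrm H(N'+X')\ge\mathrm H(N')+s-k$. This contradicts Lemma 3 applied with $2k$. $\square$

### B. Proof of Lemma 1

**Step 1: the cost of learning about losses.** For fixed $x$, let $P$ be the law of $Y$, and let $\nu_i$ be its law given $\xi_i=0$. A lost packet has no effect, so $\nu_i$ depends only on $x_{-i}$. For $P(y)>0$, define

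$$\ell(y)=\ln\frac1{P(y)},\qquad \theta_i(y)=\frac{\nu_i(y)}{P(y)}=\frac{\Pr(\xi_i=0\mid x,y)}{p_i}.$$

Let $D_i(y)$ be the relative entropy of the posterior of $\xi_i$ given $(x,y)$ with respect to its prior. The posterior of the whole vector $\xi$ has relative entropy $\ell(y)$ with respect to its product prior. Superadditivity gives

$$\sum_iD_i(y)\le\ell(y),\qquad\text{and moreover}\qquad\mathbb E\,\ell(Y)\le b. \tag{7}$$

Put $\eta=b^{-1/2}$. By continuity of the binary relative entropy, uniformly in $p_i\in[p_0,1-p_0]$,

$$\theta_i(y)\le\eta\ \Longrightarrow\ D_i(y)\ge(1-o(1))\ln(1/q_i). \tag{8}$$

Let $\phi(t)=t\ln t-t+1\ge0$. Then

$$D_i=p_i\phi(\theta_i)+q_i\phi\big((1-p_i\theta_i)/q_i\big)\ge p_i\phi(\theta_i).$$

Both $\phi(t)$ and $t-1-\ln t$ vanish at 1 together with their first derivatives. Their second derivatives are $1/t$ and $1/t^2$. Hence

$$\theta_i>\eta\ \Longrightarrow\ \theta_i-1-\ln\theta_i\le D_i/(p_0\eta). \tag{9}$$

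**Step 2: a reference law.** Let $\kappa_i$ be any law on digests that depends only on $x_{-i}$, and put

$$Q_i=\Big(1-\frac1m\Big)\nu_i+\frac1{2m}\,\mathrm{Unif}+\frac1{2m}\,\kappa_i .$$

Since $Q_i$ does not depend on $x_i$ and $\mathbb E\,\theta_i(Y)=1$,

$$\mathrm I(x_i;Y\mid x_{-i})\le\mathbb E\Big[\ln\frac{P(Y)}{Q_i(Y)}+\theta_i(Y)-1\Big].$$

Split according to whether $\theta_i(Y)>\eta$, and use (9). This gives

$$\mathrm I(x_i;Y\mid x_{-i})\le\frac2m+\frac{\mathbb E D_i(Y)}{p_0\eta}+F_i,\qquad F_i:=\mathbb E\Big[\mathbf 1\{\theta_i(Y)\le\eta\}\ln_+\frac{P(Y)}{Q_i(Y)}\Big].$$

By (7), the first two terms contribute $O(b^{3/2})$ to the weighted sum. It remains to bound $\sum_i\lambda_iF_i$.

Put $b_1=b+\ln(2m)$ and $g(y)=(b_1-\ell(y))_+$. The uniform component of $Q_i$ gives the first inequality below, and the second is elementary:

$$\ln_+\frac{P(y)}{Q_i(y)}\le g(y),\qquad \ell(y)g(y)\le\frac{b_1^2}4 . \tag{10}$$

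**Step 3: general aggregators.** Here $\lambda_i=\ln(1/q_i)$. By (7), (8) and (10),

$$\sum_i\lambda_iF_i\le(1+o(1))\,\mathbb E\Big[g(Y)\sum_iD_i(Y)\Big]\le(1+o(1))\frac{b^2}4 .$$

**Step 4: adders.** Fix $i$ and drop its index. Write $Y=N+\xi X$, where $N$ is the sum of the other surviving packets. Given $x_{-i}$, the variable $N$ has law $\nu$ and is independent of $X$. Let $\omega$ be the conditional law of $X$, and choose $\kappa=\nu*\omega$.

We have $P(y)=p\nu(y)+q\nu(y-X)$. If $\theta(y)\le\eta$, then

$$P(y)\le\frac{q\,\nu(y-X)}{1-\eta}\qquad\text{and}\qquad P(y)\le\nu(y-X). \tag{11}$$

Let $\mathcal E=\{\theta(N+X)\le\eta\}$. Since $\lambda q=h(p)$, the first inequality in (11) yields

$$\lambda F\le\frac{h(p)}{1-\eta}\,\mathbb E\Big[\mathbf 1_{\mathcal E}\ln_+\frac{P(N+X)}{Q(N+X)}\Big]. \tag{12}$$

Take $k=\ln(mb)$, $J=\lceil\frac12\log_2(b/k)\rceil$ and $s=5b/J+21\cdot2^Jk$. Since $k=o(b)$, we have $s=o(b)$. Split $\mathcal E$ into three parts.

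*Part $\mathcal E_1$: $(\nu*\omega)(N+X)>e^{-s}\nu(N)$.* By (11), the logarithm in (12) is at most $s+\ln(2m)$. By (8),

$$q\Pr(\mathcal E)\le\Pr(\theta(Y)\le\eta)=O(\mathbb E D(Y)).$$

By (7), these parts contribute $O(b(s+\ln 2m))=o(b^2)$ over all clients.

*Part $\mathcal E_2$: outside $\mathcal E_1$, with $\nu(N-X)\ge\eta\nu(N)$.* Since $\eta\ge e^{-k}$, Lemma 4 applied conditionally on $x_{-i}$ gives $\Pr(\mathcal E_2)\le1/(mb)$. The logarithm is at most $b_1$, so these parts contribute $O(1)$ in total.

*Part $\mathcal E_3$: the remainder, where $\nu(N-X)<\eta\nu(N)$.* Here the digest nearly reveals $\xi$, whichever value $\xi$ takes. At $y=N+X$, (8) applies. At $y=N$, the posterior probability of $\xi=1$ is at most $\eta/p_0$, so

$$D(N)\ge(1-o(1))\ln(1/p).$$

Also $P(N)\ge p\nu(N)\ge p_0P(N+X)$ by (11). Thus $g(N+X)\le g(N)+c$, where $c=\ln(1/p_0)$. Using $h(p)=q\ln(1/q)+p\ln(1/p)$,

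$$\begin{aligned}h(p)\,\mathbb E\big[\mathbf 1_{\mathcal E_3}\,g(N+X)\big]&\le(1+o(1))\,\mathbb E\big[qD(N+X)g(N+X)+pD(N)(g(N)+c)\big]\\&\le(1+o(1))\,\mathbb E\big[D(Y)(g(Y)+c)\big].\end{aligned}$$

By (7) and (10), these parts contribute at most $(1+o(1))(b_1^2/4+cb)=(1+o(1))b^2/4$ in total. $\square$

### C. Proof of Theorem 1

By conditioning on the protocol's random seed and using Fubini's theorem, we may assume that the protocol is deterministic. Write $\mathsf h$ for differential entropy.

Let $\mathbf a$ be uniform on a set $\mathcal A\subseteq[0,1]^{dm}$ of positive volume. Apply Lemma 1 in each slot, conditionally on the earlier digests. The chain rule gives

$$\sum_i\lambda_i\,\mathrm I(\mathbf a_i;Y_{\le T}\mid\mathbf a_{-i})\le\Gamma T.$$

So for some $i$, this conditional information is at most $d\bar\rho T$. Also $\mathsf h(\mathbf a_{-i})\le0$, so $\mathsf h(\mathbf a_i\mid\mathbf a_{-i})\ge\ln\mathrm{vol}(\mathcal A)$. Therefore

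$$\mathsf h(\mathbf a_i\mid\mathbf a_{-i},Y_{\le T})\ge\ln\mathrm{vol}(\mathcal A)-d\bar\rho T. \tag{13}$$

The vector $m(\mathbf w^*-\mathbf w_T)$ equals $\mathbf a_i$ plus a function of $(\mathbf a_{-i},Y_{\le T})$.

*(a)* Take $\mathcal A$ to be the whole cube. By (13), $m(\mathbf w^*-\mathbf w_T)$ has differential entropy at least $-d\bar\rho T$. The Gaussian maximum-entropy bound $\mathbb E\|Z\|^2\ge\frac d{2\pi e}e^{2\mathsf h(Z)/d}$ proves the claim.

*(b)* Let $0<\varepsilon<1/(2m)$, and condition in (13) also on the indicator of $\|\mathbf w_T-\mathbf w^*\|\le\varepsilon$. This lowers the entropy by at most $\ln2$. On that event, $\mathbf a_i$ lies in a known cube of side $2m\varepsilon$. Otherwise it lies in the unit cube. Hence

$$\Pr(\|\mathbf w_T-\mathbf w^*\|\le\varepsilon)\cdot d\ln\frac1{2m\varepsilon}\le d\bar\rho T+\ln\frac2{\mathrm{vol}(\mathcal A)}. \tag{14}$$

Now let $\mathbf a$ be uniform on the whole cube, and suppose that $\rho>\bar\rho$ with positive probability. Then for some $c>\bar\rho$ and $T_0$, the event

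$$\mathcal G=\{\|\mathbf w_T-\mathbf w^*\|\le e^{-cT}\text{ for all }T\ge T_0\}$$

has positive probability. By Lévy's zero–one law, $\Pr(\mathcal G\mid\mathbf a,Y_{\le t})\to\mathbf 1_{\mathcal G}$ almost surely.

Consequently, for each $\zeta>0$ there are a finite history $y_{\le t}$ and a set $\mathcal A$ of positive volume on which $\Pr(\mathcal G\mid\mathbf a,y_{\le t})\ge1-\zeta$. The continuation from this history is itself a protocol. Apply (14) to it, with $\mathbf a$ uniform on $\mathcal A$ and $\varepsilon=e^{-cT}$. Letting $T\to\infty$ gives $(1-\zeta)c\le\bar\rho$, which is false for small $\zeta$. $\square$

### D. Proof of Lemma 2

Every input is added exactly once, so the output is correct. The schedule and the acceptance decisions depend only on the losses during the call. The durations are therefore i.i.d. We show that each main-phase slot removes pending weight at least $(1-o(1))b/2$ in conditional expectation.

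*General aggregator.* The number of possible selections is at most

$$(eW/n_0)^{n_0}\le(3e/\gamma)^{n_0}\le M,$$

so the digest takes at most $M^2\le e^b$ values. Since $u\to\infty$ and $u=o(b)$, we have $n_0\to\infty$ and $n_0u=(1-o(1))b/2$.

A group of weight $v$ arrives completely with probability $e^{-v}\ge\gamma$. The number of complete groups is thus a sum of independent indicators with mean at least $2n_0$. By Chebyshev's inequality, it is at least $n_0$ with probability $1-o(1)$. This gives the claimed progress. When the phase ends, $O(Wu)=O(\sqrt{mb})$ clients remain.

*Adder.* We have $|A|=O(b)$ and $\sum_{i\in A}|c_i|=O(b^2)$. For large $b$, the second component of the digest therefore determines the integer $\sum_{i\in A}\xi_ic_i$. Let $\Pi$ be the law of the loss pattern on $A$. Then

$$-\ln\Pi(\xi)=\sum_{i\in A}\ln\frac1{p_i}+\sum_{i\in A}\xi_i\ln\frac{p_i}{q_i}.$$

Patterns with the same second component have log-probabilities within $|A|/b=O(1)$ of each other. So at most $O(1)/\Pi(\xi)$ patterns share this component with the true pattern $\xi$.

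The variable $-\ln\Pi(\xi)$ has mean at most $\ln M-2b^{2/3}$ and variance $O(b)$. It is therefore at most $\ln M-b^{2/3}$ with probability $1-o(1)$. With independent uniform tags in $\mathbb Z_M$, two distinct patterns have the same tag sum with probability $1/M$.

By a union bound, the slot is ignored with probability $o(1)$ on average over the tags. For each $A$, fix tags that do at least this well. The expected weight removed is then at least

$$\sum_{i\in A}q_i\lambda_i-o(b)=\sum_{i\in A}h(p_i)-o(b)=(1-o(1))b/2 .$$

When the phase ends, $O(b)$ clients remain.

*Total duration.* The weight removed never exceeds $\Lambda$. In both cases, the main phase therefore has expected length at most $(2+o(1))\Lambda/b$.

Suppose the final phase starts with $n$ clients. It removes $\Omega(b)$ clients per slot in expectation until fewer than $\lfloor\log_2M\rfloor$ remain. The remaining time is a maximum of $O(b)$ geometric variables, with mean $O(\ln b)$. The final phase thus has expected length

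$$O(n/b+\ln b)=O\big(\sqrt{m/b}+\ln b\big)=o(\Lambda/b). \qquad\square$$

### E. Proof of Theorem 2

We check that $\|\mathbf w-\mathbf w^*\|\le r$ holds throughout Algorithm 1. This also validates the bound $U=Lr$ passed to AVG.

In step 1, the gradient error is at most $\mu r/2$. The new distance is therefore at most $(1-\mu/L)r+\mu r/(2L)$, as required. Steps 1 and 2 make a fixed finite number of calls to SUM.

Let $\mathbf w^0$ and $r_0$ be the values at step 2. Then $\|\hat{\mathbf H}-\nabla^2f(\mathbf w^0)\|\le\beta\mu/8$, so $\|\hat{\mathbf H}^{-1}\|\le2/\mu$.

In step 3, write $\nabla f(\mathbf w)=\bar{\mathbf H}(\mathbf w-\mathbf w^*)$, where $\bar{\mathbf H}$ is the mean Hessian on the segment from $\mathbf w^*$ to $\mathbf w$. This segment lies within $2r_0$ of $\mathbf w^0$, so

$$\|\hat{\mathbf H}-\bar{\mathbf H}\|\le\beta\mu/8+2L_2r_0\le\beta\mu/4 .$$

The gradient error is at most $\beta\mu r/4$. The new distance is therefore at most

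$$\frac2\mu\Big(\frac{\beta\mu r}4+\frac{\beta\mu r}4\Big)=\beta r .$$

By (3), every pass through step 3 makes the same number of calls to SUM, namely

$$n_\beta=\Big\lceil\frac{d\ln(mR_\beta)}{\ln K}\Big\rceil,\qquad R_\beta=\Big\lceil\frac{8m\sqrt d\,L}{\beta\mu}\Big\rceil .$$

Choose $\beta$ so small that $n_\beta\le(1+1/b)\,d\ln(1/\beta)/\ln K$. By Lemma 2 and the strong law of large numbers, the average duration of a pass tends almost surely to $n_\beta\tau$. Since $\ln K=(1-o(1))b/2$,

$$\rho\ge\frac{\ln(1/\beta)}{n_\beta\tau}\ge\frac{\ln K}{(1+1/b)\,d\tau}\ge(1-o(1))\frac{b^2}{4d\Lambda}. \qquad\square$$
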